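\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\alg}{\textsc{PercAdapt}}
\newcommand{\percis}{\textsc{PercIS}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tD}{\mathsf{D}}

\begin{document}

\title{Adaptive Percolation Centrality, and\\ Approximate Girvan--Newman in Near-Quadratic Time on Graphs of Bounded Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Percolation and betweenness centrality are often used in a loop: remove the most central node or edge, recalculate, and repeat. Targeted immunization and the Girvan--Newman algorithm are two examples. Even on sparse graphs, the known guarantees for this loop are cubic in the number $n$ of nodes.

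We give \alg, a randomized algorithm for undirected unweighted graphs that finds a nearly most central node or edge after every removal, even when the removals depend on its answers. On graphs of bounded degeneracy, it computes a complete Girvan--Newman sequence in $\Ot(n^2/\varepsilon^2)$ time, and every removed edge has at least $1-\varepsilon$ times the current maximum betweenness. Under the $k$-Cycle hypothesis, the exponent $2$ is optimal for every constant approximation factor.

For percolation centrality with changing $O(\log n)$-bit states and bounded likelihood ratio, \alg\ reports a node of score at least $(1-\varepsilon)\max_v p(v)-\varepsilon/n$. Its amortized time is $\Ot(mn^{1/4}/\varepsilon^2)$ on every graph with $m$ edges, and $\Ot(m/\varepsilon^2)$ if finite distances remain polylogarithmic.
\end{abstract}

\section{Introduction}
A centrality score is often computed in order to act on the network. Percolation centrality~\cite{Piraveenan} weighs each shortest path by the difference in contamination between its endpoints, and so indicates which nodes to immunize. Betweenness centrality indicates which nodes to remove to dismantle a network~\cite{Holme}, and which edges to remove to expose its communities~\cite{GN}. Each removal reroutes shortest paths, so the scores must be recalculated.

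Recalculation dominates the cost. One exact computation takes $O(mn)$ time~\cite{Brandes}, so the Girvan--Newman algorithm takes $O(m^2n)$ time, or $O(n^3)$ on sparse graphs. To our knowledge, no subcubic algorithm was known that guarantees even a constant fraction of the maximum betweenness at each step on sparse graphs.

For a single computation, Cruciani and Pellegrina~\cite{PercIS} showed that importance sampling approximates percolation centrality efficiently. They evaluate their algorithm \percis\ at errors equal to a fixed fraction of the largest score $p_{\max}$, which is the accuracy needed to choose a node. They also point to evolving graphs and states as the setting where exact computation is impractical. Two obstacles arise in that setting. First, error $\varepsilon p_{\max}$ calls for about $1/(\varepsilon^2p_{\max})$ sampled paths, and $p_{\max}$ can be close to $1/n$. A fresh sample at every step therefore gives no worst-case gain. Second, a reused sample loses its guarantee, because the current graph was produced by looking at that sample.

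We overcome both obstacles for undirected unweighted graphs. Our contributions are the following; the guarantees hold with high probability, and $\Ot$ hides polylogarithmic factors.
\begin{itemize}
\item On a graph of degeneracy $\alpha$, we compute a complete $(1-\varepsilon)$-approximate Girvan--Newman sequence in $\Ot(\alpha nm/\varepsilon^2)$ time. Planar, bounded-degree and preferential attachment graphs have $\alpha=O(1)$. For them, \emph{the whole sequence costs about as much as one run of Brandes' algorithm}. The same holds for node removals.
\item We treat percolation centrality under adaptive removals and state changes, for $O(\log n)$-bit states with bounded likelihood ratio, the condition used in~\cite{PercIS}. Each selected node has score at least $(1-\varepsilon)p_{\max}-\varepsilon/n$. A sequence of $O(n)$ updates takes $\Ot(mn^{5/4}/\varepsilon^2)$ time on every graph, against $O(mn^2)$ for recalculation. It takes $\Ot(mn/\varepsilon^2)$ time if finite distances stay polylogarithmic, or if the degeneracy and a load ratio $\Lambda$ defined below are bounded.
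\item We reduce directed $k$-cycle detection, for every fixed $k$, to constant-factor approximate Girvan--Newman on graphs of bounded degeneracy. Our quadratic bound is thus optimal under the $k$-Cycle hypothesis.
\end{itemize}

The first result comes from a cancellation. Let $p$ be the largest normalized betweenness. Shortest paths from about $1/\sqrt p$ random roots suffice to estimate all scores within $\varepsilon p$. A removal damages the paths to only about $pn$ nodes per root, precisely because no score exceeds $p$. We can then afford to rebuild every $1/p$ steps, and about $1/\sqrt p$ independent replicas withstand that many adaptive steps. The cost of a step is
\[
p^{-1/2}\cdot pn\cdot p^{-1/2}=n ,
\]
whatever the value of $p$. The main difficulty lies in ties: a removal may change \emph{every} path count slightly. We build a data structure that samples exactly uniform shortest paths and pays only for the \emph{fraction} of paths destroyed, with no dependence on the diameter.

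\textit{Related Works}.
Static sampling algorithms are known for betweenness~\cite{RK,KADABRA,SILVAN} and for percolation centrality~\cite{PercIS}. Exact dynamic algorithms speed up Girvan--Newman in practice~\cite{Kourtellis}, but the decremental bound of~\cite{NPR} is still at least quadratic per removal. Dynamic sampling algorithms~\cite{BM,HAY} repair the samples affected by an update, as one of our variants does. They guarantee a fixed additive error for updates independent of the sample. Sampling has been used inside Girvan--Newman as a heuristic~\cite{Tyler}. The adaptive betweenness of~\cite{Yoshida} discards covered paths instead of rerouting them, and is a different problem.

Several of our tools come from earlier work. The coefficient in Eq.~\eqref{eq:xi} is an importance-weighted form of the debiasing estimator of Gopalan et al.~\cite{Gopalan}. Lemma~\ref{lem:dom} is in the spirit of metric pair sampling~\cite{CCK}. Protecting an algorithm for $T$ adaptive steps with about $\sqrt T$ replicas is due to Hassidim et al.~\cite{Hassidim} and Beimel et al.~\cite{Beimel}; see also~\cite{Blanc}. We give a short proof of the form we need. Our path sampler builds on local repair of distances~\cite{RR}, edge ownership~\cite{FMN}, and batching by a binary counter~\cite{BS}.

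\section{Preliminaries}
This section fixes the notation and defines the problem.

\subsection{Graphs, Loads and Centralities}
Let $G=(V,E)$ be undirected, unweighted and initially connected, with $n\ge3$ nodes and $m$ edges. Its \emph{degeneracy} $\alpha$ is the largest minimum degree of a subgraph, so $m\le\alpha n$. By repeatedly peeling a node of minimum degree, we assign each edge to one endpoint, its \emph{owner}, so that no node owns more than $\alpha$ edges. Let $\own(t)$ be one plus the number of edges owned by $t$.

The \emph{items} are either the nodes or the edges, and $N\in\{n,m\}$ is their initial number. Let $\sigma_{st}$ be the number of shortest $s$--$t$ paths. Let $f_z(s,t)$ be the fraction of them that pass through the item $z$, where a node counts only if it is internal. A \emph{pair} always means an ordered pair of distinct nodes that are connected in the current graph.

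Pairs have weights $w(s,t)\in[0,1]$. For betweenness, $w\equiv1$. For percolation centrality, each node has a state $x_v\in[0,1]$ and $w(s,t)=R(x_s-x_t)$, where $R(x)=\max(0,x)$. The \emph{load} of an item and the total weight are
\[
L(z)=\sum_{s,t}w(s,t)f_z(s,t),\qquad W=\sum_{s,t}w(s,t).
\]
The \emph{scale} of the instance is
\[
M=\max\Bigl\{\max_zL(z),\ W/N\Bigr\}.
\]
We write $L^b,W^b,M^b$ for these quantities when $w\equiv1$. A path of length $\ell$ has $\ell$ edges and $\ell-1$ internal nodes, so
\begin{equation}\label{eq:length}
\sum_{s,t}w(s,t)\dist(s,t)\le\sum_zL(z)+W\le2NM .
\end{equation}

Let $Z=\sum_{u,u'\in V}R(x_u-x_{u'})$, and let $Z_v$ be the same sum over $u,u'\ne v$. The percolation centrality of $v$ is $p(v)=L(v)/Z_v=d_vL(v)/Z$, where $d_v=Z/Z_v\ge1$ is the \emph{likelihood ratio} of~\cite{PercIS}.

For percolation centrality we always assume that states have $O(\log n)$ binary digits and that $d_v\le\hat d$ for a known constant $\hat d$. It is shown in~\cite{PercIS} that the latter holds whenever, for every $v$, two nodes other than $v$ have states that differ by $\Omega(1)$. For betweenness, and for edges, we set $d_z=\hat d=1$.

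\subsection{Adaptive Selection of a Central Item}
An \emph{update} removes an item or changes the state of one node. A removed node loses its edges and stays in $V$. Initially and after each update, the algorithm must output one of the remaining items, if there are any. The updates are \emph{adaptive}: each may depend on all earlier outputs.

\begin{definition}
An item $z$ is \emph{$\varepsilon$-maximal} if
\[
d_zL(z)\ge\max_yd_yL(y)-\varepsilon M .
\]
\end{definition}
For edges, $\sum_zL(z)\ge W$, so $M=\max_zL(z)$ and the guarantee is purely multiplicative. For nodes, it implies $p(v)\ge(1-\varepsilon)\max_up(u)-\varepsilon/n$.

The number $K\ge1$ of updates and $1/\varepsilon$ are at most polynomial in $n$. High probability (w.h.p.) means $1-n^{-c_0}$ for any desired constant $c_0$. We stop any run that exceeds a fixed polynomial time, so failures do not affect expected running times.

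As usual for betweenness, arithmetic and elementary random draws have unit cost. We use path counts only in sums of nonnegative terms and as sampling weights. Storing them as $O(\log n)$-bit floating point numbers therefore changes the law of a run by only $n^{-c_0}$ in total variation.

\section{Fast Recalculation with \alg}
Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:sampler} shows how to sample paths under deletions. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze \alg. Section~\ref{sec:lb} gives the lower bound. All proofs are in the appendix.

\subsection{Sampling Distribution and Estimator}\label{sec:est}
We want every sampled path to have an endpoint in a small set of roots. For this we first bound the weights by a product. Let $W_C$ be the weight of the pairs in a connected component $C$.

\begin{lemma}\label{lem:dom}
In $\Ot(m)$ time one can compute $a:V\to\mathbb{R}_{\ge0}$ such that $w(s,t)\le a(s)a(t)$ for every pair, and $\sum_{s\in C}a(s)\le\sqrt{8W_C}$ for every component $C$.
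\end{lemma}

Given a function $a\ge0$ and $\eta>0$, let $\pi_s=\min\{1,a(s)/\sqrt\eta\}$. Draw independent bits $X_s,Y_s$ of mean $\pi_s$, and call $s$ a \emph{root} if one of them is $1$. For a pair with $\pi_s\pi_t>0$, put
\begin{equation}\label{eq:xi}
\xi(s,t)=\frac{X_s}{\pi_s}+\frac{Y_t}{\pi_t}-\frac{X_sY_t}{\pi_s\pi_t}.
\end{equation}
This is zero unless $s$ or $t$ is a root. We also allow a fixed set of \emph{exempt} pairs, for which we put $\xi(s,t)=1$ instead.

Each pair of positive weight receives an independent Poisson number of \emph{tokens}, of mean $w(s,t)|\xi(s,t)|/\eta$. A token carries the sign of $\xi(s,t)$ and an independent uniform shortest $s$--$t$ path. The estimate $\tilde L(z)$ is $\eta$ times the sum of the signs of the tokens through $z$. If all pairs are exempt, this is \percis\ with a Poisson sample size.

\begin{lemma}\label{lem:est}
Suppose that $w(s,t)\le a(s)a(t)$ for all pairs that are not exempt. Then
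\[
\E[\tilde L(z)]=L(z),\qquad\Var[\tilde L(z)]\le4\eta L(z).
\]
In expectation, at most $3L(z)/\eta$ tokens pass through $z$, and the total length of all token paths is at most $6NM/\eta$.
\end{lemma}

\subsection{Sampling Shortest Paths under Deletions}\label{sec:sampler}
Let $G_0\supsetneq G_1\supsetneq\dots\supsetneq G_J$ be subgraphs of $G$ on a common node set, revealed online through the lists of deleted edges. Let $\delta_{i,j}(s,t)$ be the fraction of the shortest $s$--$t$ paths of $G_i$ that are not contained in $G_j$, or $0$ if there are no such paths. Let $j^-$ be $j$ with its lowest binary one cleared. We call the intervals $(j^-,j]$ \emph{batches}. Batches of equal length are disjoint, so each step lies in $O(\log n)$ batches.

\begin{lemma}\label{lem:sampler}
Fix such a sequence and a source $s$. There is a randomized data structure that processes the sequence in expected total time
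\[
\Ot\Bigl(\sum_t\own(t)\Bigl(1+\sum_{j=1}^J\delta_{j^-,j}(s,t)\Bigr)\Bigr)
\]
and w.h.p.\ is \emph{valid} at all times. While it is valid, a call with a node $t\ne s$ connected to $s$ takes $\Ot(\dist(s,t))$ time and succeeds w.h.p. A successful call returns a shortest $s$--$t$ path of the current graph that is uniform, conditionally on the structure and on all earlier calls.
\end{lemma}

The structure keeps stale path counts, which include some destroyed paths, and corrects them by rejection. Random trees detect the nodes that lost a noticeable fraction of their paths, and only detected nodes are recomputed. Version $j$ is derived from version $j^-$, so errors accumulate over only $O(\log n)$ derivations.

\subsection{\alg\ Algorithm}\label{sec:alg}
The scale $M$ can rise and fall abruptly. We keep a separate structure for each power of two $\theta$, and update it only at times when $M\le\theta$. Set
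\[
\gamma=\frac{\varepsilon}{8\hat d\lceil\log_2N\rceil},\qquad\eta=\frac{\gamma^2\theta}{100}.
\]

\begin{definition}
A sequence of instances $I_0,\dots,I_J$ is \emph{$(\theta,T)$-admissible} if each has $M\le\theta$, consecutive instances are separated by at least one update, and there are at most $T$ updates in total.

A \emph{$(\theta,T)$-sketch with costs $(B,Q)$} processes any fixed admissible sequence in expected total time $B$. On request, in expected time $Q$ and without changing its state, it returns estimates of all current loads with $\Pr(|\tilde L(z)-L(z)|>\gamma\theta)\le1/10$ for each $z$.
\end{definition}
No bound is imposed on the loads between consecutive instances. Our first sketch runs Lemma~\ref{lem:sampler} at every root and draws its tokens on request.

\begin{proposition}\label{prop:sparse}
Suppose that all instances satisfy $M^b\le\Lambda M$, with $\Lambda\ge1$. For $T=\lceil\min\{N,n^2/\theta\}\rceil$ there is a $(\theta,T)$-sketch with
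\[
B=\Ot(m+\Lambda\alpha T\sqrt\theta/\varepsilon),\quad Q=\Ot(m+\Lambda N/\varepsilon^2).
\]
\end{proposition}
For betweenness, $\Lambda=1$. For percolation centrality with $Z=\Omega(n^2)$, such as two opinion groups of linear size, $\Lambda$ is constant if $p_{\max}$ is at least a constant times both $1/n$ and the largest normalized betweenness.

The second sketch needs no such condition. It stores its tokens and reroutes those that are hit.

\begin{proposition}\label{prop:general}
For $T=\lceil\sqrt N\rceil$ there is a $(\theta,T)$-sketch with $B=\Ot(Tm/\varepsilon^2)$ and $Q=\Ot(m/\varepsilon^2)$.
\end{proposition}

A \emph{replica} consists of $O(\log n)$ independent sketches and reports their itemwise median. A sketch that exceeds time $20B$, or a request that exceeds time $20Q$, is stopped and reports zeros. Requests on $I_j$ use random bits reserved for $j$, so the estimates are a function of the replica's random tape and of $I_0,\dots,I_j$.

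A replica is \emph{accurate} if all its errors are at most $\gamma\theta$. By Markov's inequality, each stopped sketch errs on a given item and instance with probability at most $1/5$. By a Chernoff bound, a replica is accurate throughout a fixed admissible sequence except with probability $\beta$, where $\beta$ is any desired inverse polynomial.

The \emph{pool} of level $\theta$ holds $c$ independent replicas. To obtain a \emph{noisy answer} to a yes/no question about the estimates, we ask a uniformly random replica and flip its answer with probability $1/4$. The procedure $\textsc{Vote}_\theta$ returns the majority of $O(\log n)$ independent noisy answers.

Algorithm~\ref{alg:main} is run initially and after every update. During its life a pool gives $O(T\log^2n)$ noisy answers. We choose $c=\Ot(\sqrt T)$ so that $c^2$ bounds this number.

\begin{algorithm}[t]
\caption{\alg\ (one selection)}\label{alg:main}
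\DontPrintSemicolon
compute $W$; \textbf{if} $W=0$ \textbf{return} any remaining item\;
$\theta\gets$ the least power of two that is at least $n^2$\;
\While{true}{
 \eIf{pool $\theta$ is absent or more than $T$ updates old}{
  build it afresh on the current instance\;
 }{
  feed the current instance to its replicas\;
 }
 \eIf{$W/N\le\theta/2$ and $\textsc{Vote}_\theta(\max_z\tilde L(z)\le3\theta/8)$}{
  $\theta\gets\theta/2$\;
 }{
  \textbf{break}\;
 }
}
$S\gets$ the remaining items\;
\While{$|S|>1$}{
 split $S$ into halves $S_1,S_2$\;
 \eIf{$\textsc{Vote}_\theta(\max_{S_1}d_z\tilde L(z)\ge\max_{S_2}d_z\tilde L(z))$}{$S\gets S_1$\;}{$S\gets S_2$\;}
}
\Return the item in $S$\;
\end{algorithm}

\subsection{Analysis of \alg}\label{sec:analysis}
Noisy answers reveal too little to make any one replica fail.

\begin{lemma}\label{lem:robust}
Let an arbitrary process feed instances to a pool and observe it only through at most $c^2$ noisy answers. The probability that a given replica is inaccurate, at some time when the sequence fed so far is admissible, is at most $2\sqrt\beta$.
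\end{lemma}

\begin{proposition}\label{prop:driver}
Under $K$ adaptive updates, w.h.p.\ every output of Algorithm~\ref{alg:main} is $\varepsilon$-maximal. It uses $O(\log n)$ levels, and each takes time $\Ot\bigl((1+K/T)\sqrt T\,B+K(Q+m)\bigr)$.
\end{proposition}

The two sketches give parts (a) and (b) of our main theorem. Part (c) is a third variant, which runs Lemma~\ref{lem:sampler} at every node and needs no pools.

\begin{theorem}\label{thm:main}
Consider an undirected unweighted graph, with either betweenness weights or percolation weights with $O(\log n)$-bit states and bounded likelihood ratio. Under $K$ adaptive updates, \alg\ w.h.p.\ outputs an $\varepsilon$-maximal item at every step. Its three variants have the following expected total times.
\begin{enumerate}
\item[(a)] $\Ot((K+N)\Lambda\alpha n/\varepsilon^2)$, if $M^b\le\Lambda M$ throughout for a known $\Lambda\ge1$. For betweenness, $\Lambda=1$.
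\item[(b)] $\Ot((K+\sqrt N)\,mN^{1/4}/\varepsilon^2)$, with no further assumption.
\item[(c)] $\Ot(mnD^2+Km/\varepsilon^2)$, if all finite distances are at most $D$ throughout.
\end{enumerate}
\end{theorem}

Removing each output in turn gives the following.

\begin{corollary}\label{cor:gn}
In expected time $\Ot(\min\{\alpha nm,\,m^{9/4}\}/\varepsilon^2)$ one can order all edges of $G$ so that, w.h.p., each has at least $1-\varepsilon$ times the maximum betweenness in the graph left by removing its predecessors. If $\alpha=O(1)$, the time is $\Ot(n^2/\varepsilon^2)$, and an order of the nodes with the same guarantee can be computed within this time.
\end{corollary}

\subsection{A Matching Conditional Lower Bound}\label{sec:lb}
Call a removal order \emph{$\kappa$-greedy} if each item has at least $1/\kappa$ times the maximum betweenness when it is removed. The $k$-Cycle hypothesis (see~\cite{PVW}) states that for every $\zeta>0$ there is a $k$ such that directed $k$-cycles cannot be detected in $O(\mu^{2-\zeta})$ time in graphs with $\mu$ edges. We use it for randomized algorithms.

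\begin{theorem}\label{thm:lb}
For every $\kappa\ge1$ there is a constant $\alpha$ with the following property. Suppose that a $\kappa$-greedy order of the edges, or of the nodes, can be computed in $O(n^{2-\zeta})$ time on graphs of degeneracy at most $\alpha$, where $0<\zeta\le1$. Then for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $O(\mu^{2-\zeta})$.
\end{theorem}
The reduction is unconditional. We know of no refutation of this hypothesis, although other fine-grained hypotheses have recently been refuted~\cite{AV}.

\section{Conclusion}
On graphs of bounded degeneracy, an entire approximate sequence of recalculated betweenness removals fits within the time bound of one exact computation, up to logarithmic factors and the dependence on $\varepsilon$. For percolation centrality we obtain a polynomial saving on all undirected unweighted graphs. We reach near-linear time per update only under the conditions of Theorem~\ref{thm:main}(a) or (c), and removing the factor $N^{1/4}$ from part (b) is open.

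Our algorithm reports one item per step rather than all scores, and does not handle insertions. We have not evaluated it experimentally. Its logarithmic factors and its memory, which can be quadratic on sparse graphs, would need attention in an implementation.

\appendix
\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
If $W_C=0$, put $a=0$ on $C$. Otherwise, for betweenness put $a=1$, and note that $|C|^2\le2W_C$.

For percolation weights, let $g(s)=\sum_{u\in C}|x_s-x_u|$. These values are computed by sorting and prefix sums, and $\sum_{s\in C}g(s)=2W_C$. The triangle inequality gives
\[
|C|\,|x_s-x_t|\le g(s)+g(t),\qquad2W_C\le2|C|\,g(s).
\]
The larger of $g(s),g(t)$ is thus at least $|C||x_s-x_t|/2$, and the smaller is at least $W_C/|C|$. Hence $g(s)g(t)\ge W_C\,w(s,t)/2$. The function $a(s)=g(s)\sqrt{2/W_C}$ has both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
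For a non-exempt pair of positive weight,
\[
\xi(s,t)-1=-(1-X_s/\pi_s)(1-Y_t/\pi_t).
\]
So $\E[\xi]=1$, and $\E|\xi|\le3$ by Eq.~\eqref{eq:xi}. Two distinct pairs differ in some coordinate. The product of their centered coefficients then has a factor of mean zero that is independent of the other factors, so the coefficients are uncorrelated.

The variance of $\xi(s,t)$ is $(1/\pi_s-1)(1/\pi_t-1)$. This is zero if $\pi_s=1$ or $\pi_t=1$, and otherwise it is at most $\eta/(a(s)a(t))\le\eta/w(s,t)$. The same conclusions hold trivially for exempt pairs. Therefore $\sum w\xi f_z$ has mean $L(z)$ and variance at most $\eta L(z)$.

Given $X,Y$, the numbers of tokens through $z$ on the different pairs are independent Poisson variables of means $w|\xi|f_z/\eta$. So $\tilde L(z)$ has conditional mean $\sum w\xi f_z$ and conditional variance $\eta\sum w|\xi|f_z$. The latter has expectation at most $3\eta L(z)$, and the law of total variance gives the first claim. The other claims follow from $\E|\xi|\le3$ and Eq.~\eqref{eq:length}.
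\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Let $H=\lceil\log_2(m+1)\rceil$ and $\tau=1/(2H)$. Let $h(j)\le H$ be the number of binary ones of $j$. Write $\Gamma_j(t)$ for the set of shortest $s$--$t$ paths of $G_j$.

Version $j$ of the structure is derived from version $j^-$ without destroying it. To allow this, all maps and lists are balanced search trees updated by path copying, at polylogarithmic overhead. The \emph{chain} of $j$ is the list of versions $j,j^-,(j^-)^-,\dots,0$.

\emph{Records.} A record $r$ for a node $t$ is an immutable object with a length, a set of parent records, and a count. It represents a set $P(r)$ of $s$--$t$ walks of that length, and its count is $|P(r)|$. The source has a single record, which represents the empty walk. The parents of any other record belong to distinct neighbors of $t$, and $P(r)$ consists of their walks extended to $t$. The count of $r$ is thus the sum of the counts of its parents. Repeatedly moving to a parent, chosen with probability proportional to its count, yields a uniform element of $P(r)$.

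Version $j$ is \emph{valid} if the nodes connected to $s$ in $G_j$ are exactly those with a current record $r_j(t)$, and
\begin{equation}\label{eq:valid}
\begin{gathered}
P(r_j(t))\supseteq\Gamma_j(t),\\
|P(r_j(t))|\le(1-\tau)^{-h(j)}|\Gamma_j(t)| .
\end{gathered}
\end{equation}
The length of $r_j(t)$ is then the true distance, and the factor in Eq.~\eqref{eq:valid} is at most $2$.

To answer a call, draw a fresh uniform walk from $P(r_j(t))$ and accept it if it lies in $G_j$. Each trial succeeds with probability at least $1/2$, and an accepted walk is uniform on $\Gamma_j(t)$. We make at most $O(\log n)$ trials.

\emph{Repair.} Let $i=j^-$ and $\delta(t)=\delta_{i,j}(s,t)$, and assume that version $i$ is valid. Suppose that we have a set of \emph{marked} nodes that contains every $t$ with $\delta(t)\ge\tau$.

An unmarked node keeps its record, if it has one. Some of its shortest paths survive, so its distance is unchanged, $\Gamma_j(t)\subseteq\Gamma_i(t)$, and $|\Gamma_j(t)|\ge(1-\tau)|\Gamma_i(t)|$. Since $h(j)=h(i)+1$, Eq.~\eqref{eq:valid} holds for it.

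Marked nodes lose their records. Those still connected to $s$ get new ones, in order of distance in $G_j$. The parents of a new record are the version-$j$ records of all neighbors in $G_j$ that are one step closer to $s$. Eq.~\eqref{eq:valid} follows by induction on the distance, by summing over the parents. Note that the factor does not grow along a path.

We implement this in $\Ot(\own(t))$ time per marked node and $\Ot(1)$ time per deleted edge. Each node $t$ keeps a search tree with the current records of those neighbors $u$ that own the edge $ut$. The tree is sorted by length and stores subtree sums of counts. Removing or replacing the record of $u$ changes fewer than $\own(u)$ trees.

First remove the deleted edges and the records of marked nodes. Each marked node finds its closest unmarked neighbor from its tree and from the edges it owns. The edges between marked nodes are listed by their owners. Dijkstra's algorithm on the marked nodes now finds their distances. When $t$ is settled, we insert the records across its owned edges into a copy of its tree and store that copy in the new record. The parents form a range of this copy, so we can sum their counts, or draw one of them, in $O(\log n)$ time. Version $0$ is built in the same way, with all nodes other than $s$ marked. Its counts are exact.

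\emph{Marking.} Let $\rho=\Theta(H\log n)$. On creation, each non-source record draws an independent random parent, proportionally to the counts, for every index $(h,\ell)$ with $0\le h\le H$ and $1\le\ell\le\rho$. For each index these pointers form a tree on the records.

For a given index, a record created in the chain of $i$ is \emph{live in $G_i$} if its tree path to the source lies in $G_i$. This applies also to records that are no longer current. For every index with $h\ge h(i)$, version $i$ stores the subtree of live records with child lists. It also stores, for each edge, the live pointers that use it.

To derive version $j$, cut the pointers on the deleted edges and delete the subtrees below them. Mark $t$ if $r_i(t)$ is deleted for some index with $h=h(i)$. After the repair, a new record is live for an index exactly when its chosen parent is.

\emph{Analysis.} The records in the chain of $i$ depend only on pointers with $h<h(i)$. Condition on these records, and suppose that all versions in the chain are valid. For each index with $h\ge h(i)$, the tree path of a record $r$ is then uniform on $P(r)$, independently across indices.

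If $\delta(t)\ge\tau$, the tree path of $r_i(t)$ lies in $G_i$ but not in $G_j$ with probability at least $\tau/2$. So $t$ is left unmarked with probability at most $(1-\tau/2)^\rho$. By a union bound over $t$ and $j$, w.h.p.\ all versions are valid.

For the cost, take any record $r$ of $t$ created in a version $i'$ of the chain. Its length is the distance to $t$ in $G_{i'}\supseteq G_i$. If the distance in $G_i$ is larger, then $r$ is not live in $G_i$. Otherwise $\Gamma_i(t)\subseteq\Gamma_{i'}(t)\subseteq P(r)$, and the walks of $P(r)$ that lie in $G_i$ are exactly $\Gamma_i(t)$. In both cases, for a given index, $r$ is deleted with probability at most $\delta(t)$.

Each node has at most $H+1$ records in the chain. The expected number of deletions is therefore $\Ot(\sum_t\delta(t))$, and $t$ is marked with probability at most $\rho\delta(t)$. The derivation takes expected time $\Ot(\sum_t\own(t)\delta(t))$, plus $\Ot(1)$ per edge of the batch. Each edge lies in $O(\log n)$ batches, and $G_0$ has at most $\sum_t\own(t)$ edges. Summing over $j$ proves the bound.
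\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Take $a\equiv1$, which bounds $w$ for all states, and no exempt pairs. All nodes have the same $\pi\le\eta^{-1/2}$. Draw the roots once. Each root runs Lemma~\ref{lem:sampler} on its component $C$ of $I_0$, and processes only the instances in which $C$ has lost an edge. All roots of $C$ thus have the same batches.

\emph{Requests.} Compute the current components. For each component $C'$ with at least two nodes, $C'\times C'$ splits into four rectangles according to $(X_s,Y_t)$, and $\xi$ is constant on each. In each rectangle draw a Poisson number of uniform points, with intensity $|\xi|/\eta$ per point. Discard those with $s=t$, and keep each of the others as a token with probability $w(s,t)$. The expected number of points is at most
\[
6W^b/\eta\le6N\Lambda\theta/\eta=\Ot(\Lambda N/\varepsilon^2).
\]
Every token has a root as an endpoint, and that root supplies its path. W.h.p.\ these paths can be coupled with independent uniform ones. By Lemma~\ref{lem:est}, their expected total length is $\Ot(N/\varepsilon^2)$, which gives $Q$. The variance of an estimate is at most $4\eta\theta=\gamma^2\theta^2/25$, so Chebyshev's inequality gives the required accuracy.

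\emph{Maintenance.} Fix $C$ and one of its batches $(i,j]$. A destroyed path either passes through a removed item or ends at a removed node. Hence
\[
\sum_{s,t\in C}\delta_{i,j}(s,t)\le\sum_zL_i^b(z)+2|C|\,\nu ,
\]
where $z$ ranges over the items of $C$ removed in the batch, and $\nu$ is the number of them that are nodes. Here $L_i^b$ is the load at the start of the batch. That is an instance of the admissible sequence, so $L_i^b(z)\le\Lambda\theta$.

There are at most $T$ removals, each in $O(\log n)$ batches, and at most $|C|$ nodes are removed from $C$. Summing over the components with at least two nodes,
\[
\sum_C|C|^2\le2W^b(I_0)\le2\min\{n^2,N\Lambda\theta\}\le2\Lambda\theta T .
\]
Since $\own(t)\le\alpha+1$, the bounds of Lemma~\ref{lem:sampler} add up to $\Ot(\alpha\Lambda\theta T)$ over all non-isolated sources. Each node is a root with probability at most $2\pi=\Ot(1/(\varepsilon\sqrt\theta))$. Adding $\Ot(m)$ for storing and updating the graph gives $B$.
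\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Take $a$ from Lemma~\ref{lem:dom} for $I_0$ and draw the roots. Run a breadth-first search (BFS) with path counts from each root. Scanning its component, create the tokens of its pairs, treating each pair once, and sample their paths backwards through the BFS levels.

In expectation a component has at most $2\sqrt{8W_C/\eta}=\Ot(\sqrt N/\varepsilon)$ roots, because $W\le N\theta$. Initialization therefore takes expected time $\Ot(m\sqrt N/\varepsilon+N/\varepsilon^2)$.

To pass from $I_{j-1}$ to $I_j$, let $U$ be the set of nodes whose state was updated, and do the following.
\begin{enumerate}
\item Discard the tokens that have an endpoint in $U$ or whose endpoints are now disconnected.
\item For every other token whose path was destroyed, draw a new uniform shortest path with a BFS.
\item Declare all pairs that meet $U$ exempt, and create their tokens with one BFS from each node of $U$.
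\end{enumerate}

We claim that the tokens have the law of Section~\ref{sec:est} for $I_j$. If some old shortest path of a pair survives, the new shortest paths are exactly the survivors. A surviving token path is uniform among them, and so is a redrawn one. If none survives, all the paths of the pair are redrawn. Tokens are treated independently, which proves the claim. Non-exempt pairs retain their weights from $I_0$, so Lemma~\ref{lem:est} applies, and accuracy follows as in the previous proof.

By the same lemma, scanning or writing all token paths takes expected time $\Ot(N/\varepsilon^2)$. This gives $Q$. A removed item has load at most $\theta$ in $I_{j-1}$, so in expectation it causes at most $3\theta/\eta=\Ot(1/\varepsilon^2)$ searches in step 2. There are at most $T$ updates, which gives $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Fix a replica. In an \emph{ideal} experiment it still receives all instances, but an independent substitute takes its place in the noisy answers. The instances are then independent of its tape. Applying the guarantee for fixed sequences to the longest admissible prefix, the bad event has ideal probability at most $\beta$.

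Condition on all tapes, including that of the substitute, and on the coins of the process. These have the same law in both experiments, and the bad event is now a function of the noisy answers. Given the earlier answers, let $q$ and $q'$ be the probabilities that the next answer is yes in the real and ideal experiments. We have $q'\in[1/4,3/4]$ and $|q-q'|\le1/(2c)$. The likelihood ratio of this answer has ideal second moment
\[
\frac{q^2}{q'}+\frac{(1-q)^2}{1-q'}=1+\frac{(q-q')^2}{q'(1-q')}\le1+\frac4{3c^2}.
\]
The likelihood ratio of at most $c^2$ answers thus has second moment at most $e^{4/3}<4$, also after removing the conditioning. By the Cauchy--Schwarz inequality, the bad event has real probability at most $2\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:driver}]
If $W>0$, then $W\ge n^{-O(1)}$ by the precision of the states. We halve $\theta$ only if $W/N\le\theta/2$, so there are $O(\log n)$ levels. Each level builds at most $1+K/T$ pools, and each pool costs $\Ot(\sqrt T\,B)$. A selection computes $W$ and the $d_z$ in $\Ot(m)$ time and makes $\Ot(1)$ requests. This proves the time bound.

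Apply Lemma~\ref{lem:robust} to each pool, with the adversary and the rest of the algorithm as the process. There are polynomially many replicas and votes, so w.h.p.\ two facts hold. Every replica is accurate as long as its sequence is admissible. Every vote on which all replicas agree returns their common answer. In particular, each vote agrees with at least one replica.

We show by induction over the run that pool $\theta$ is used only when $M\le\theta$, so that all sequences are admissible. This holds at the top level, since $M\le n^2$. If the test at level $\theta$ succeeds, an accurate replica has $\max_z\tilde L(z)\le3\theta/8$. Since $\gamma\le1/8$, we get $M\le\theta/2$, as required.

When the test fails, either $W/N>\theta/2$ or $\max_zL(z)>\theta/4$. The final level therefore has $\theta<4M$. Each halving of $S$ agrees with an accurate replica, so it lowers $\max_Sd_zL(z)$ by at most $2\hat d\gamma\theta\le8\hat d\gamma M$. There are at most $\lceil\log_2N\rceil$ halvings, and the total loss is at most $\varepsilon M$.
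\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) In Proposition~\ref{prop:sparse} we have $T\le N$ and $\theta T\le n^2+\theta\le3n^2$. Since $m,N\le\alpha n$, it follows that $\sqrt T\,B=\Ot(T\Lambda\alpha n/\varepsilon)$ and $Q=\Ot(\Lambda\alpha n/\varepsilon^2)$. Apply Proposition~\ref{prop:driver}.

(b) Proposition~\ref{prop:general} gives $\sqrt T\,B=\Ot(TmN^{1/4}/\varepsilon^2)$. Apply Proposition~\ref{prop:driver}.

(c) Run Lemma~\ref{lem:sampler} once for every source, over the whole sequence. In Algorithm~\ref{alg:main}, replace each pool by the median of $O(\log n)$ fresh estimates with all pairs exempt, and answer the questions exactly.

One estimate draws a Poisson number of pairs, of mean $W/\eta$, proportionally to $w$. We pick a component proportionally to $W_C$ and then use the pair sampler of~\cite{PercIS}, which takes $O(\log n)$ time per pair after sorting and linear preprocessing. For betweenness, the pair is uniform in the component.

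Suppose first that the paths come from an ideal uniform sampler. By Lemma~\ref{lem:est} and the proof of Proposition~\ref{prop:driver}, each selection is correct w.h.p.\ and takes expected time $\Ot(m/\varepsilon^2)$. The updates are independent of the data structures, so Lemma~\ref{lem:sampler} applies to them. Successful calls to valid structures have exactly the ideal law. The real run can therefore be coupled with the ideal run so that the two coincide w.h.p.

It remains to bound the maintenance time. Fix $s,t$ and a batch length. In at most $D$ of these batches the distance changes, possibly to infinity. In any other batch $(i,j]$ in which $s$ and $t$ are connected,
\[
\delta_{i,j}(s,t)=1-\frac{|\Gamma_j(t)|}{|\Gamma_i(t)|}\le\ln\frac{|\Gamma_i(t)|}{|\Gamma_j(t)|}.
\]
For each value of the distance, these terms telescope to at most $D\ln n$. So $\sum_j\delta_{j^-,j}(s,t)=\Ot(D^2)$. Since $\sum_t\own(t)=n+m$, the total over all sources is $\Ot(mnD^2)$.
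\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gn}]
For edges, use parts (a) and (b) of Theorem~\ref{thm:main} with $K=N=m$.

For nodes, use part (a) with accuracy $\varepsilon/2$ as long as the largest component has $q\ge4\alpha$ nodes. That component has at most $\alpha(q-1)$ edges, and hence at least $q(q-1)/2$ non-adjacent pairs. Each of these contributes at least $1$ to the total load of its nodes, so $\max_vL(v)\ge(q-1)/2$. Since $W\le n(q-1)$, we get $M\le2\max_vL(v)$, and the guarantee is multiplicative. Afterwards all components have constant size, and exact recalculation takes $O(n)$ time per step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By color-coding~\cite{AYZ}, it suffices to solve a constant number of instances of the following problem, each of size $O(\mu)$. An undirected graph has layers $0,\dots,k$, with edges only between consecutive layers. The first layer is $u_1,\dots,u_q$ and the last is $u'_1,\dots,u'_q$. We must decide whether some index $i$ is \emph{good}, meaning that a path of $k$ edges joins $u_i$ to $u'_i$. By padding, we assume that $q$ is even and that $u_i,u'_i$ are isolated for all even $i$.

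We expose one index at a time through two long paths, as in lower bounds for partially dynamic distances~\cite{RZ,PVW}. Here the deletions cannot be chosen by the reduction, so we add traffic that forces every greedy order to perform them.

\emph{Skeleton.} Give the edges of the layered graph length $2$. Add terminals $\tA=a_0$, $\tB=b_0$, $\tC$, $\tD$ and a node $o$. For $1\le i\le q$, add:
\begin{itemize}
\item edges $a_{i-1}a_i$ and $b_{i-1}b_i$, of length $10$;
\item the \emph{entry gate} $a_iy_i$ and the \emph{exit gate} $b_iy'_i$, of length $3$;
\item the \emph{detector} $y_iu_i$ and the edge $u'_iy'_i$, of length $3$;
\item edges $oy_i$ and $oy'_i$, of length $k+4$.
\end{itemize}
Finally add $o\tD$ of length $2$, $\tC\tA$ of length $\ell=10q+k+10$, and $\tC\tB$ of length $\ell+5$. Keep only the component of the terminals.

In \emph{configuration} $(i,j)$, with $j\in\{i-1,i\}$, the entry gates below $i$ and the exit gates below $j$ are absent. The \emph{active} gate is entry gate $i$ if $j=i$, and exit gate $j$ otherwise. The shortest paths between terminals are as follows.

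The paths $\tA\tC$ and $\tB\tC$ are the direct edges. The path $\tA\tD$ uses entry gate $i$ and then $y_io$, and $\tB\tD$ uses exit gate $j$ and then $y'_jo$. Comparing $\ell+10i$ with $\ell+5+10j$ shows that $\tC\tD$ uses the active gate. None of these paths uses another gate or a detector.

For $\tA\tB$, the route through $y_i,o,y'_j$ has length $10(i+j)+2k+14$, which is less than that of the route through $\tC$. Any route avoiding $\tC$ pays at least $10i+3$ to reach a node $y$, at least $2k+6$ to pass from a node $y$ to a node $y'$, and at least $10j+3$ to finish. The slack is only $2$, so a shortest path uses entry gate $i$, exit gate $j$, and no other gate.

A crossing of the layered graph has length $2k+6$ if it uses $k$ layered edges, and at least $2k+10$ otherwise. The route through $o$ has length $2k+8$. If $j=i-1$, one of $u_i,u'_j$ has no layered edge. So all shortest $\tA\tB$ paths use detector $i$, and no other detector, if $j=i$ is good. Otherwise they use no detector.

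\emph{The unweighted graph.} Choose integer constants with
\[
\lambda^2>\kappa(\lambda+2),\quad\Phi>\kappa(\lambda^2+\lambda+2),\quad\Psi=(2\lambda+3)^2\Phi .
\]
Subdivide the skeleton into unit edges. Replace each non-terminal node by $\Psi$ non-adjacent twins and each edge by a complete bipartite graph, with two exceptions. The two inner nodes of a detector are not replicated. The two inner nodes of a gate get $\Phi$ copies each, joined by a perfect matching. We call the middle edges of gates and detectors \emph{links}.

Let $n_0$ be the resulting number of non-terminal nodes, and $n_1=(2\lambda+3)\Phi n_0$. Replace each of $\tA,\tB$ by $n_1$ twins, and each of $\tC,\tD$ by $\lambda n_1$ twins. Then $n\le(2\lambda+3)n_1=O(\mu)$.

Assign each edge to its terminal endpoint if it has one, and otherwise to an endpoint that copies a subdivision node. No node receives more than $2\Psi$ edges. The degeneracy is thus at most $4\Psi$, which depends only on $\kappa$.

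\emph{Loads.} Count unordered pairs, in units of $n_1^2/\Phi$. Call an item \emph{special} if it is a link or, in the node version, an endpoint of a link. Removing it breaks that link. Suppose that only special items have been removed. A gate is present while one of its links is unbroken, and shortest paths between twins of different terminals project to the skeleton paths above.

A non-special node belongs to a class of at least $\Psi$ twins, and a shortest path has at most one internal node in that class. A non-special edge joins such a class to some node, and a path uses at most two of the edges between that node and the class. By symmetry, a non-special item has load at most $n^2/\Psi$, which is at most one unit.

Pairs with a non-terminal endpoint contribute at most $n_0n$ to any load, which is also at most one unit. Pairs of twins of the same terminal use no special item. The traffic through a gate splits equally among its unbroken links. In a configuration where all present gates other than the active one, and all detectors, are intact, we conclude the following.
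\begin{itemize}
\item The special items of the unbroken links of the active gate have load at least $\lambda^2$, from the $\tC\tD$ pairs. If this gate is intact, their load is at most $\lambda^2+\lambda+2$.
\item If $j=i$ is good, the special items of detector $i$ have load at least $\Phi$, from the $\tA\tB$ pairs.
\item Every other item has load at most $\lambda+2$.
\end{itemize}

\emph{The forced order.} Unless $j=i$ is good, the choice of $\lambda$ forces a $\kappa$-greedy order to break a link of the active gate. The order therefore passes through the configurations $(1,1),(2,1),(2,2),\dots$, spending $\Phi$ steps in each. When it first reaches $(i,i)$ with $i$ good, the active gate is intact, and the choice of $\Phi$ forces it to break detector $i$.

The index $q$ is not good. Hence a good index exists if and only if one of the first $2(q-1)\Phi$ removals breaks a detector. Both the construction and this test take $O(\mu)$ time.
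\end{proof}

\end{document}
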